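# DRIFT AND CRITICAL DISPERSION DECIDE WHEN ONE SEQUENTIAL DESIGN CAN REPLACE ANOTHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential designs are usually compared one task at a time. We ask how many additional samples one sensing system needs to do everything that another can do in $n$ expected samples. For finite communicating controlled Markov systems, we prove that this deficiency is $\Theta(n)$, $\Theta(\sqrt n)$, or $O(n^{1/3})$, and that two families of linear programs decide which. The first compares log-likelihood drifts. The second requires zero-slack circulations of the two systems to have equal noise along differences of tight dual multipliers. No assumption on rank, uniqueness of optimizers, or connectivity of the critical graph is needed. The bounds concern exact reproduction under all hypotheses at once, or equivalently the largest gap in Bayes risk over all decision problems.

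The theorem also determines the price of execution order. Two access graphs with the same achievable experiment frequencies differ by $O(n^{1/3})$ samples on every task, and every access graph is this close to a menu of repeatable experiments. The exponent is optimal: for each $k\ge3$, a two-state graph loses $\Omega(n^{k/(3k+2)})$ samples to a menu with the same frequencies.

## 1 INTRODUCTION

A sensing architecture is often built before its tasks are known. Sequential-design theory nevertheless tends to judge it on one task, identification at a small error level (Chernoff, 1959; Nitinawarat & Veeravalli, 2015). For that task, Anonymous (2026) studied systems in which each experiment restricts the next. They showed that equal first-order rates can conceal a gap of order $\sqrt b$ at evidence threshold $b$. Under support, connectivity and noise assumptions, they traced the gap to the rank of the drifts of zero-slack circulations.

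Two larger questions lie behind that result. What must two systems share to be interchangeable at second order, whatever the task? And how much can be lost solely through the order in which experiments must be run? We answer both.

Let $\mathrm{Def}_n(\mathsf A\mid\mathsf B)$ be the number of extra expected samples that system $\mathsf A$ needs, in the worst case, to reproduce a procedure of expected length at most $n$ on system $\mathsf B$. Reproduction means that the final decision has exactly the same law under every hypothesis. This combines Blackwell's (1953) comparison of experiments with deficiency measured in observations (Hodges & Lehmann, 1970).

**Contributions.** First, we classify every pair of systems:

$$
\mathrm{Def}_n(\mathsf A\mid\mathsf B)=
\begin{cases}
\Theta(n), & \text{the drift test fails},\\
\Theta(\sqrt n), & \text{the drift test holds and the dispersion test fails},\\
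O(n^{1/3}), & \text{both tests hold}.
\end{cases}
$$

Each test is a finite list of linear feasibility problems. Transitions may be random and may depend on the hypothesis. Finitely many means and variances therefore decide second-order dominance over all adaptive procedures and all loss functions.

Second, we construct the simulator. It takes a real block of samples only after the simulated procedure has consumed the corresponding drift. It then couples the noise of that block to observations that the procedure will see later. This delay lets it beat the square-root scale against an arbitrary adaptive target.

Third, we show that the worst-case exponent of execution order is exactly $1/3$. Order alone never produces a $\sqrt n$ term, but it can cost more than $n^\gamma$ for any $\gamma<1/3$. When $\mathsf A$ has no access constraint, the third case improves to $O((n\log n)^{1/4})$.

**Relation to prior work.** For a single repeatable experiment, Li & Liu (2026) connect sequential dominance to exact reproduction and determine its first-order cost. The first-order part of our theorem is a controlled version of their theory. Peng & Cheng (2026) study excess identification costs for menus and give moment conditions sufficient for comparing fixed evidence requests. The new results here are the necessary and sufficient condition at scale $\sqrt n$, the gap below that scale, and the sharp price of order. Appendix E compares these works further and credits the techniques we borrow.

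## 2 PROBLEM SETUP AND FIRST-ORDER COMPARISON

### 2.1 Access systems and deficiency

Let $\Theta$ contain $r+1\ge2$ hypotheses. An *access system* has a finite state set $\mathcal Z$, an initial state $z_0$, and a finite edge set $E$. Edge $e$ is available at state $z_e$. Under hypothesis $\theta$, it returns a fresh observation $Y\sim P_\theta^e$ in a standard Borel space and moves the state to $z'_e(Y)$.

If every $z'_e$ is constant, the system is an *access graph*, the model of Anonymous (2026). A system with one state is a *menu*, the model of Chernoff (1959).

**Standing assumptions.** In each system, the laws on an edge are mutually absolutely continuous with bounded log-likelihood ratios. The positive-probability transitions form a strongly connected graph. Every pair of hypotheses is distinguished by some edge. Constants $c,C>0$ and implied constants depend only on the systems.

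A *procedure* consists of a causal policy, a stopping time $\tau$, and a decision $\hat a$ in a finite set. It may use private randomness. If it stops almost surely under all hypotheses, its *table* is $Q_\theta(a)=\mathbb P_\theta(\hat a=a)$. Decisions of probability zero are the same under all hypotheses, so we delete them and take tables to be positive. One procedure *reproduces* another if their tables agree.

Let $\Pi_n(\mathsf B)$ be the procedures on $\mathsf B$ with $\max_\theta\mathbb E_\theta\tau\le n$. Define

$$
\mathrm{Def}_n(\mathsf A\mid\mathsf B):=\sup_{\pi\in\Pi_n(\mathsf B)}\ \inf_{\sigma}\ \max_{\theta\in\Theta}\{\mathbb E_\theta\tau_\sigma-\mathbb E_\theta\tau_\pi\}, \tag{1}
$$

where $\sigma$ ranges over reproductions of $\pi$ on $\mathsf A$. This quantity is nonnegative and nondecreasing in $n$.

It also has a decision-theoretic meaning. Given a positive prior $\mu$ and a real loss $W$ on a finite decision set, the risk of a procedure is $\sum_\theta\mu_\theta\mathbb E_\theta[\tau+W(\theta,\hat a)]$. Write $\mathcal R_{\mathsf A}$ for its infimum on $\mathsf A$ and $\mathcal R_{\mathsf B,n}$ for its infimum over $\Pi_n(\mathsf B)$.

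**Proposition 1.** *For every $n$,*

$$
\mathrm{Def}_n(\mathsf A\mid\mathsf B)=\sup_{\mu,W}\{\mathcal R_{\mathsf A}(\mu,W)-\mathcal R_{\mathsf B,n}(\mu,W)\}.
$$

The proof is in Appendix A.3. Every lower bound below is therefore witnessed by a Bayes problem, in which $\mathsf A$ is free to act as it likes.

### 2.2 The drift test

Fix a hypothesis $i$, suppressed from the notation when possible. Put

$$
X_e=\Big(\log\frac{dP_i^e}{dP_j^e}(Y)\Big)_{j\ne i}\in\mathbb R^r .
$$

The *evidence* $S_t$ is the sum of these vectors over the first $t$ steps. Let $\mathbf D$ have columns $\mathbb E_iX_e\ge0$, and let $\partial$ have columns $\mathbb E_i\mathbf e_{z'_e(Y)}-\mathbf e_{z_e}$. Vector inequalities are coordinatewise, and superscripts $\mathsf A,\mathsf B$ identify the system.

A *flow* is a vector $w\ge0$ with $\partial w=0$. The flows of total mass one form the polytope $\mathcal W$ of *circulations*. In an access graph, its extreme points are the normalized simple cycles. Set

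$$
\Lambda:=\{\lambda\ge0:\lambda^\top\mathbf Dw\le1\text{ for all }w\in\mathcal W\}.
$$

This polytope is bounded, because choosing edges uniformly gives a circulation with strictly positive drift. Let $\mathcal V$ be the vertex set of $\Lambda^{\mathsf A}$. By linear programming duality, the first-order cost in $\mathsf A$ of evidence $x\in\mathbb R^r$ is

$$
\Phi(x):=\min\{\mathbf 1^\top w: w\text{ a flow of }\mathsf A,\ \mathbf D^{\mathsf A}w\ge x\}=\max_{\lambda\in\mathcal V}\lambda^\top x. \tag{2}
$$

**Drift test.** For every $i$ and every extreme point $u$ of $\mathcal W^{\mathsf B}$, some $w\in\mathcal W^{\mathsf A}$ satisfies

$$
\mathbf D^{\mathsf A}w\ge\mathbf D^{\mathsf B}u. \tag{3}
$$

Drifts are nonnegative, so (3) is feasible exactly when $\Phi(\mathbf D^{\mathsf B}u)\le1$. The test thus says that $\Lambda^{\mathsf A}\subseteq\Lambda^{\mathsf B}$ for every $i$.

## 3 THE CRITICAL DISPERSION STRUCTURE

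### 3.1 Scores and slack

Assume the drift test. By duality, each $\lambda\in\mathcal V$ has, in each system, a potential $h_\lambda:\mathcal Z\to\mathbb R$ for which the *score*

$$
G_e^\lambda:=\lambda^\top X_e+h_\lambda(z'_e(Y))-h_\lambda(z_e)-1
$$

has nonpositive mean on every edge. Fix these potentials and define the *slack* $\Delta_\lambda(e):=-\mathbb E_iG_e^\lambda\ge0$. Along any trajectory, and for any circulation $w$,

$$
\sum_{s\le t}G_s^\lambda=\lambda^\top S_t-t+O(1),
\qquad
\sum_ew_e\Delta_\lambda(e)=1-\lambda^\top\mathbf Dw. \tag{4}
$$

In system $\mathsf A$, these definitions and identities do not require the drift test.

For an extreme circulation $u$ of $\mathsf B$, the tight multipliers are

$$
\mathcal V_u:=\{\lambda\in\mathcal V:\lambda^\top\mathbf D^{\mathsf B}u=1\}.
$$

If $w$ satisfies (3), then by (4) both $u$ and $w$ use only edges with zero slack for every $\lambda\in\mathcal V_u$. In this sense both circulations are critical.

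### 3.2 The dispersion test

For edge weights $w$ in either system, define

$$
\nu_w(\lambda,\lambda'):=\sum_ew_e\operatorname{Var}_i\big(G_e^\lambda-G_e^{\lambda'}\big). \tag{5}
$$

In an access graph, the variance in (5) is simply $\operatorname{Var}_i((\lambda-\lambda')^\top X_e)$.

**Dispersion test.** For every $i$ and every extreme point $u$ of $\mathcal W^{\mathsf B}$, some $w\in\mathcal W^{\mathsf A}$ satisfies both (3) and

$$
\nu_w(\lambda,\lambda')=\nu_u(\lambda,\lambda')\qquad\text{for all }\lambda,\lambda'\in\mathcal V_u. \tag{6}
$$

These constraints are linear in $w$. They do not depend on the chosen potentials: on a recurrent class of a zero-slack circulation, two potentials for the same multiplier differ by a harmonic function, which is constant.

**Connection with the rank criterion.** Suppose $\mathsf A$ meets the support and connectivity assumptions of Anonymous (2026), with optimal identification rate $C_i^\star$, and suppose $\mathbf D^{\mathsf B}u=C_i^\star\mathbf 1$. The differences of members of $\mathcal V_u$ then span their space of missing contrasts. Full rank makes (6) vacuous. At deficient rank, (6) specifies the noise that those contrasts must carry.

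## 4 AN EXACT REDUCTION TO CERTIFICATION

### 4.1 From separate certificates to one procedure

For a table $Q$, put $\ell_i(a)=(\log[Q_i(a)/Q_j(a)])_{j\ne i}$. An *$i$-certificate* for $Q$ is a procedure that, under $\mathbb P_i$, stops almost surely and satisfies

$$
\hat a\sim Q_i,\qquad S_\tau\ge\ell_i(\hat a)\quad\text{almost surely}.
$$

Nothing is required of it under other hypotheses.

**Proposition 2.** *Let $N\ge2$. Suppose that for every $i$, a system has an $i$-certificate for $Q$ with $\mathbb P_i$-expected length $t_i\le N$. Then it has one procedure with table exactly $Q$ and*

$$
\mathbb E_i\tau\le t_i+C\log^2N\qquad\text{for all }i.
$$

The constant does not depend on $Q$ or on the number of decisions. Appendix A.2 gives the proof.

### 4.2 Emulation under a fixed hypothesis

**Theorem 3.** *Assume the drift test and fix $i$. Let $\pi$ be a procedure on $\mathsf B$ with $\mathbb E_i\tau_\pi\le n$. There is a procedure $\sigma$ on $\mathsf A$ that, under $\mathbb P_i$, generates a run of $\pi$ with the correct law and stops with*

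$$
S^{\mathsf A}_{\tau_\sigma}\ge S^{\mathsf B}_{\tau_\pi},\qquad \mathbb E_i\tau_\sigma\le\mathbb E_i\tau_\pi+O(\sqrt n).
$$

*If the dispersion test also holds, the remainder can be taken to be $O(n^{1/3})$.*

**Proof mechanism.** Sampling in blocks of length $H$ costs $O(n/H)$ in travel. Sampling ahead of $\pi$ can also waste $H$ samples, since $\pi$ may never request them. That approach stalls at $\sqrt n$.

Our simulator samples behind $\pi$. It starts from privately generated observations and pays for a circulation only after $\pi$ has used it. Condition (6) lets it pass the noise of each real block on to later simulated observations, with bounded error in the tight contrasts. Only $O(H)$ observations remain unmatched, and their noise costs $O(\sqrt H)$. Balancing $n/H$ against $\sqrt H$ gives the cube root. The proof is in Appendix B.

## 5 SECOND-ORDER CONSEQUENCES OF THE TWO TESTS

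**Theorem 4 (Deficiency trichotomy).** *Let $\mathsf A$ and $\mathsf B$ satisfy the standing assumptions. As $n\to\infty$:*

*(a) If the drift test fails, then $\mathrm{Def}_n(\mathsf A\mid\mathsf B)=\Theta(n)$.*

*(b) If the drift test holds and the dispersion test fails, then $\mathrm{Def}_n(\mathsf A\mid\mathsf B)=\Theta(\sqrt n)$.*

*(c) If both tests hold, then $\mathrm{Def}_n(\mathsf A\mid\mathsf B)=O(n^{1/3})$.*

Appendix C proves the theorem. In (a) and (b), the lower bound comes from running one stationary policy for a fixed time. Hence, if $\mathsf A$ can reproduce those simple procedures with $o(\sqrt n)$ extra samples, it can reproduce every adaptive procedure with $O(n^{1/3})$ extra samples.

**Proposition 5 (Free control).** *If $\mathsf A$ is a menu and both tests hold, then*

$$
\mathrm{Def}_n(\mathsf A\mid\mathsf B)=O\big((n\log n)^{1/4}\big).
$$

The proof is in Appendix C.3.

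Let $V_i^{\mathrm{cert}}(b)$ be the least $\mathbb P_i$-expected time to reach $S_t\ge b\mathbf 1$.

**Corollary 6.** *If both tests hold, then for every $i$,*

$$
V^{\mathrm{cert}}_{i,\mathsf A}(b)\le V^{\mathrm{cert}}_{i,\mathsf B}(b)+O(b^{1/3}).
$$

*Moreover, a test on $\mathsf B$ whose expected lengths are all $O(\log(1/\delta))$ has a counterpart on $\mathsf A$ with the same error matrix. Each expected length increases by at most $O(\log^{1/3}(1/\delta))$.*

The first claim is Theorem 3 applied to a nearly optimal certification policy, whose expected length is $O(b)$ by Lemma 9 below. The second is Theorem 4(c).

## 6 SAME DRIFTS, DIFFERENT DEFICIENCY

The examples use the Bernoulli model of Anonymous (2026). There are $r\ge2$ independent streams and distinct $p,q\in(0,1)$. Under hypothesis $0$ all streams are $\mathrm{Bern}(p)$. Under hypothesis $j$, stream $j$ alone is $\mathrm{Bern}(q)$. Under $\mathbb P_0$, reading stream $j$ adds to $S^j$ an increment with mean $d>0$ and variance $\varsigma^2>0$.

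### 6.1 Less noise does not give dominance

Their system Lock reads the streams cyclically. Let Random be the menu whose only experiment reads a uniformly chosen stream and reports its index and value. The two systems have equal drifts under every hypothesis. At hypothesis $0$, both have relative drift rank zero.

The tight multipliers at that hypothesis are $(r/d)\mathbf e_j$. For any two distinct ones, the dispersion is

$$
\frac{2r\varsigma^2}{d^2}\quad\text{in Lock},\qquad \frac{2r(\varsigma^2+d^2)}{d^2}\quad\text{in Random}.
$$

By Theorem 4, each system has deficiency $\Theta(\sqrt n)$ relative to the other. In particular, there are Bayes problems in which the noisier system is better by order $\sqrt n$. Equality in (6) cannot be weakened to an inequality.

### 6.2 Same frequencies, different order

Consider access graphs whose edges are labeled from a common list of experiments. Summing a circulation over equal labels gives its experiment frequencies. The set of all such vectors is the *frequency polytope* of the graph.

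**Theorem 7 (Price of order).**

*(a) Two access graphs with the same frequency polytope have deficiency $O(n^{1/3})$ in both directions.*

*(b) For every integer $k\ge3$, there are a two-state access graph $\mathsf A$ and a menu $\mathsf B$, with $2k+3$ hypotheses and the same frequency polytope, such that*

$$
\mathrm{Def}_n(\mathsf A\mid\mathsf B)=\Omega\big(n^{k/(3k+2)}\big).
$$

*Thus the exponent $1/3$ cannot be lowered in part (a) or in Theorem 4(c).*

For (a), match each $u$ with a circulation $w$ having the same frequencies. Drifts and dispersions depend only on those frequencies, so both tests hold.

For (b), the target stops when its evidence falls near a sparse lattice. This event cannot be predicted far ahead. A graph that pays one step to change experiments must keep changing them in order to be ready to stop. Appendix D gives the construction.

### 6.3 Removing the graph

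For each simple cycle $\gamma$ of an access graph $\mathsf A$, form the following experiment. With probability $1/|\gamma|$ it returns one independent observation from every edge of $\gamma$, and otherwise it returns a blank. Let $\widehat{\mathsf A}$ be the menu of these experiments.

**Corollary 8.** *The deficiencies between $\mathsf A$ and $\widehat{\mathsf A}$ are $O(n^{1/3})$ in both directions.*

*Proof.* A normalized cycle and its experiment have the same drift. A difference $v$ of two multipliers tight for that drift annihilates it. The variance of $v^\top X$ for the new experiment is therefore $|\gamma|^{-1}\sum_{e\in\gamma}\operatorname{Var}_i(v^\top X_e)$, which is the dispersion of the cycle. Apply Theorem 4(c) twice. ∎

**Discussion.** The $\sqrt b$ separations of Anonymous (2026) survive when each graph is replaced by its menu. They arise from differences in the achievable frequencies near the optimum. The cost of having to execute those frequencies in a constrained order is a separate effect, with worst-case exponent $1/3$.

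## A BASIC TOOLS AND EXACT REPRODUCTION

### A.1 Exploration, blocks and evidence

*Exploration* chooses uniformly among the available edges. Under every hypothesis it gives an irreducible finite chain, so it reaches any prescribed state in a time with exponential tails.

For $w\in\mathcal W$, put $w(z)=\sum_{e:z_e=z}w_e$. The *policy of $w$* chooses $e$ with probability $w_e/w(z_e)$ at states of positive mass. Under $\mathbb P_i$, the measure $w(\cdot)$ is invariant, so these states split into closed irreducible classes. The restriction of $w$ to a class is a flow. An extreme circulation therefore has one class.

Choose a root $z$ in each class. An excursion from $z$ uses each edge $e$ of that class $w_e/w(z)$ times in expectation. A *$(w,H)$-block* starts at $z_0$, travels by exploration to each root $z$ in turn, makes $\lfloor Hw(z)\rfloor$ excursions there, and returns to $z_0$.

For fixed $w$, the block has expected edge counts $Hw+O(1)$. Its total evidence and total scores have variance $O(1+H)$. Indeed, they consist of boundedly many travel terms and sums of i.i.d. excursion terms, all with exponential tails.

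**Lemma 9.** *The following hold from any starting state.*

*(a) Fresh evidence at least $x$ can be collected in $\mathbb P_i$-expected time $C(1+|x^+|)$.*

*(b) In $\mathsf A$, it can also be collected in $\mathbb P_i$-expected time $\Phi(x)+C(1+\sqrt{\Phi(x)})$.*

*(c) For $0<\varepsilon\le1/2$, there is an identification run that returns to its starting state and, under every hypothesis, has error at most $\varepsilon$ and expected length at most $C\log(1/\varepsilon)$.*

*Proof.* Let $Z^j$ be the evidence against $j$ from one exploration excursion. It has positive mean under $\mathbb P_i$, and $\mathbb E_ie^{-Z^j}=1$. Hence $\mathbb E_ie^{-Z^j/2}\le\alpha<1$, uniformly over states and pairs. After $m$ excursions,

$$
\mathbb P_i(S^j\le x_j)\le e^{x_j/2}\alpha^m.
$$

A union bound, summation over $m$, and Wald's identity give (a). Taking $x=0$ and deciding by maximum likelihood gives (c).

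For (b), write an optimal flow in (2) as $\sum_vH_vv$ over extreme circulations $v$. Travel to $z_0$ and run the corresponding blocks. Their expected total length is $\Phi(x)+O(1)$. The evidence has mean at least $x-C\mathbf 1$ and variance $O(1+\Phi(x))$. Cover the remaining deficit by (a). ∎

**Lemma 10.** *A procedure with table $Q$ satisfies*

$$
\mathbb E_i\big(\ell_i^j(\hat a)-S_\tau^j\big)^+\le1. \tag{7}
$$

*Suppose the decision of a procedure on $\mathsf B$ determines the coordinatewise integer part of its terminal evidence. Under $\mathbb P_i$, any reproduction on $\mathsf A$ can be coupled to it so that the decisions agree and the terminal evidence vectors satisfy*

$$
\mathbb E_i\big(S^{\mathsf B,j}-S^{\mathsf A,j}\big)^+\le2. \tag{8}
$$

*Proof.* Change of measure gives $\mathbb E_ie^{\ell_i^j(\hat a)-S_\tau^j}=\mathbb E_je^{\ell_i^j(\hat a)}=1$. Since $x^+\le e^x$, (7) follows.

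Also $e^{-\ell_i^j(a)}=\mathbb E_i[e^{-S^{\mathsf B,j}}\mid\hat a=a]$. Under the additional assumption, this yields $|\ell_i^j(\hat a)-S^{\mathsf B,j}|\le1$. Couple the runs through their common decision and apply (7) to the reproduction. ∎

### A.2 Proof of Proposition 2

Put $\eta=1/(8N)$. We first describe one round, for any positive table $Q$ with certificates $\sigma_k$ of finite mean lengths $t_k$.

Make an identification run with error $\eta/2$, obtaining a guess $k$, and start $\sigma_k$. Just before its sample number $2^m$, for each $m\ge1$, pause for an identification run with error $\eta4^{-m}$. Abandon the round if that run does not name $k$. These checks return to their starting states and their data are withheld from $\sigma_k$, so they do not change the law of its own samples. If $\sigma_k$ stops, announce its decision with probability $1-\eta$, and otherwise abandon the round.

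Let $R_\theta(a)$ be the probability of announcing $a$. For $k\ne\theta$, change of measure and the certificate property give

$$
\mathbb P_\theta(\sigma_k\text{ stops with }a)=\mathbb E_k[e^{-S_\tau^\theta};\hat a=a]\le Q_\theta(a).
$$

For $k=\theta$ this probability equals $Q_\theta(a)$. Conditional on the uninterrupted path of $\sigma_\theta$, the guess and all checks are correct with probability at least $1-\eta$. Therefore

$$
(1-2\eta)Q_\theta\le R_\theta\le(1-\eta)Q_\theta. \tag{9}
$$

If the guess is correct and the certificate has length $T$, the checks cost at most $C\log^2((T+1)/\eta)$ in conditional expectation. This bound is concave in $T$. A wrong guess survives check $m$ with probability at most $4^{-m}$, so its expected cost is at most

$$
C\sum_{m\ge0}4^{-m}\big(2^m+m+\log(1/\eta)\big).
$$

Thus the round has $\mathbb P_\theta$-expected length at most

$$
t_\theta+C\log^2\big((t_\theta+1)/\eta\big). \tag{10}
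$$

After abandonment, return to $z_0$ and start a new round for the residual table

$$
Q'_\theta=\frac{Q_\theta-R_\theta}{1-\sum_aR_\theta(a)}.
$$

By (9), abandonment has probability at most $2\eta$, and $Q/2\le Q'\le2Q$. The table after $m$ abandonments therefore satisfies $2^{-m}Q\le Q^{(m)}\le2^mQ$.

Use the given certificates in the first round. In later rounds, use the $i$-certificate that privately draws $a\sim Q_i^{(m)}$ and collects its likelihood vector by Lemma 9(a). The original certificates and bounded increments imply $\sum_aQ_i(a)|\ell_i(a)^+|\le CN$. Hence the round after $m\ge1$ abandonments costs at most $C2^mN$. It is reached with probability at most $(4N)^{-m}$, so all later rounds together cost $O(1)$.

By induction, $Q_\theta$ equals the sub-probability law announced in the first $m$ rounds plus $Q_\theta^{(m)}$ times the probability of $m$ abandonments. Letting $m\to\infty$ proves exactness. The length bound follows from (10). ∎

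### A.3 Proof of Proposition 1

Reproduction preserves expected loss, so every risk gap is at most $\mathrm{Def}_n$.

Conversely, fix $\pi\in\Pi_n(\mathsf B)$ with table $Q$ and vector $t$ of expected lengths. Let $g$ be the inner infimum in (1). By Lemma 9(a) and Proposition 2, every positive table can be produced on $\mathsf A$ with finite expected lengths.

The finite length vectors $s$ of reproductions of $\pi$ thus form a nonempty set, which is convex by randomization. Separating it from the open orthant below $t+g\mathbf 1$ gives a prior with $\mu^\top(s-t)\ge g$ throughout the set. Since $s\ge0$, mixing in a small uniform component gives a positive prior with $\mu^\top(s-t)\ge g-\varepsilon$.

Let $F(Q')$ be the infimal $\mu$-average length needed to produce $Q'$ on $\mathsf A$, allowing zero entries. This function is convex and finite on positive tables. It therefore has a subgradient at $Q$, which we write as $(-\mu_\theta W(\theta,a))_{\theta,a}$. For this loss,

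$$
\mathcal R_{\mathsf A}(\mu,W)=F(Q)+\sum_{\theta,a}\mu_\theta W(\theta,a)Q_\theta(a).
$$

This exceeds the risk of $\pi$ by at least $g-\varepsilon$. Let $\varepsilon\downarrow0$ and take the supremum over $\pi$. ∎

## B PROOF OF THEOREM 3

All expectations are under $\mathbb P_i$. Put $H=\lceil n^{2/3}\rceil$ and $\tau=\tau_\pi$. For each extreme circulation $u$ of $\mathsf B$, fix $w^u$ satisfying (3), and also (6) if the dispersion test holds. Set $\chi=1$ in that case and $\chi=H$ otherwise.

### B.1 Coupling a block to a batch

A *batch of type $u$* consists of $\beta_e^u=\lceil Hu_e\rceil$ independent observations with law $P_i^e$ for each edge $e$ of $\mathsf B$. They need not form a trajectory. A *block of type $u$* is a $(w^u,H)$-block in $\mathsf A$. Let $\Xi^u\in\mathbb R^{\mathcal V}$ be the total score of the batch minus that of the block.

**Lemma 11.** *The batch and block can be coupled so that*

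$$
\mathbb E\Xi^{u,\lambda}\le C\quad(\lambda\in\mathcal V),\qquad \mathbb E|\Xi^u-\mathbb E\Xi^u|^2\le CH, \tag{11}
$$

$$
\operatorname{Var}(\Xi^{u,\lambda}-\Xi^{u,\lambda'})\le C\chi\qquad(\lambda,\lambda'\in\mathcal V_u). \tag{12}
$$

*Proof.* By (4),

$$
\mathbb E\Xi^{u,\lambda}=H\lambda^\top(\mathbf D^{\mathsf B}u-\mathbf D^{\mathsf A}w^u)+O(1)\le C.
$$

Both totals have variance $O(H)$. Any coupling therefore gives (11), and gives (12) when $\chi=H$.

Now assume (6) and $\mathcal V_u\ne\emptyset$. We use the following consequence of Bonis (2020, Theorem 1). If $Z_1,Z_2,\dots$ are i.i.d. centered vectors with covariance $\Sigma$ and finite fourth moment, then

$$
\sup_m W_2\big(\operatorname{Law}(Z_1+\dots+Z_m),\,N(0,m\Sigma)\big)<\infty, \tag{13}
$$

where $W_2$ is the quadratic Wasserstein distance. Singular $\Sigma$ is covered by restricting to its range.

Fix $\lambda_u\in\mathcal V_u$ and put $\bar G_e=(G_e^\lambda-G_e^{\lambda_u})_{\lambda\in\mathcal V_u}$. This vector is centered on the supports of $u$ and $w^u$. By (6) and polarization,

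$$
\sum_eu_e\operatorname{Cov}(\bar G_e)=\sum_ew_e^u\operatorname{Cov}(\bar G_e)=:\Gamma .
$$

Apply (13) to each edge of the batch. Rounding the sample counts changes the Gaussian laws by $O(1)$ in $W_2$. The batch total of $\bar G$ is thus within $O(1)$ of $N(0,H\Gamma)$.

In the block, the sum of $\bar G$ over an excursion from a root $z$ is a stopped martingale. It is centered, has all moments, and has covariance $w^u(z)^{-1}\sum_ew_e^u\operatorname{Cov}(\bar G_e)$, summed over the class of $z$. Apply (13) to each class. Travel contributes $O(1)$ in $L^2$, so the block total is also within $O(1)$ of $N(0,H\Gamma)$.

Couple the two totals at bounded $L^2$ distance, and extend the coupling to the full batch and block by conditional distributions. This proves (12). ∎

### B.2 The simulator

Keep a queue of observations and a counter $L_e$ for each edge $e$ of $\mathsf B$. Initially the queues are empty and $L=0$. Whenever $\pi$ requests edge $e$, proceed as follows.

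1. Serve the first observation in queue $e$. If the queue is empty, draw an observation privately from $P_i^e$.
2. Increase $L_e$ by one.
3. While $L\ge\beta^u$ for some $u$, subtract $\beta^u$ from $L$, breaking ties in a fixed order. Call this a *settlement of type $u$*.
4. At the first settlement of each type, take no samples. At every later one, execute a real block of that type, draw its coupled batch conditionally on the block, and append the batch to the queues.

This rule uses only real observations and private randomness. Null sets of finite histories are common to all hypotheses, so it defines a procedure under each of them, although it need stop only under $\mathbb P_i$.

All blocks begin and end at $z_0$. For the analysis, we may therefore generate in advance independent i.i.d. sequences of block–batch pairs, one for each type. All batch entries and private draws are then independent. The choice of the next entry depends only on entries already served and the randomness of $\pi$. Consequently, the simulated run has the correct law. Conditional on that run, the unserved entries are still independent with their original laws.

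Let $N$ count the requests made so far. Let $K_u$ count executed blocks of type $u$, and let $\iota_u\in\{0,1\}$ count its skipped settlements. Define the *debt*

$$
\rho:=N-\sum_uK_u\beta^u=L+\sum_u\iota_u\beta^u\ge0. \tag{14}
$$

Each settlement removes at least $H$ requests, so $\sum_u(K_u+\iota_u)\le\tau/H$.

### B.3 Bounding the debt

**Lemma 12.** *The expected maximum of $|\rho|$ over completed simulation steps is $O(H)$. So are the expected numbers of private draws and of entries left in the queues.*

*Proof.* Hoffman's (1952) bound says that distance to a fixed nonempty polyhedron is at most a constant times the violation of its constraints. Thus $L\ge0$ lies within $C|\partial L|$ of a flow $\sum_u\alpha_uu$ with $\alpha_u\ge0$.

After a completed step, each $u$ has an edge with $L_e<\beta_e^u$. This edge has $u_e>0$, and $\alpha_uu_e\le H+C|\partial L|$. Hence

$$
|L|\le C(H+|\partial L|).
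$$

Since $\partial u=0$, we have $|\partial\beta^u|\le C$. By (14), $|\partial L|\le|\partial N|+C\tau/H$. The process $\partial N$ differs by a bounded amount from a martingale with bounded increments. Doob's inequality gives

$$
\mathbb E\max_{t\le\tau}|L_t|\le C(H+\sqrt n+n/H)\le CH. \tag{15}
$$

The bound on $\rho$ follows from (14).

Let $p_e$ count private draws and let $q_e$ be the queue length. Counting served entries gives $p_e-q_e=\rho_e$. A private draw occurs only when $q_e=0$, so $p_e\le1+\max_t\rho_e(t)$. Finally, $q_e\le p_e$ because $\rho_e\ge0$. ∎

### B.4 Accounting and completion

When $\pi$ stops, let $T$ be the real time used and put $x=S_\tau^{\mathsf B}-S_T^{\mathsf A}$. The simulated score is the score of all generated batches, plus that of private draws, minus that of leftover entries.

Let $\zeta$ be the sum of the centered private scores minus the sum of the centered leftover scores. The first sum is a stopped martingale. The second has conditionally independent centered terms. Lemma 12 gives

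$$
\mathbb E|\zeta|\le C\sqrt H. \tag{16}
$$

Using (2), (4) and $p_e-q_e=\rho_e$, we obtain the pathwise identity

$$
T+\Phi(x)-\tau=\max_{\lambda\in\mathcal V}\Big\{\sum_u\sum_{l\le K_u}\Xi_l^{u,\lambda}-\sum_e\rho_e\Delta_\lambda(e)+\zeta^\lambda\Big\}+O(1). \tag{17}
$$

Put $M_u=\sum_{l\le K_u}(\Xi_l^u-\mathbb E\Xi^u)$. The event $\{K_u\ge l\}$ is determined by the first $l-1$ pairs of type $u$ and by randomness independent of all pairs of that type. Also $\mathbb EK_u\le n/H$. Wald's identities and Lemma 11 yield

$$
\mathbb EM_u=0,\qquad \mathbb E|M_u|^2\le Cn,\qquad
\mathbb E(M_u^\lambda-M_u^{\lambda'})^2\le\frac{C\chi n}{H}\quad(\lambda,\lambda'\in\mathcal V_u). \tag{18}
$$

The skipped settlements control the remaining multipliers. By (4), (14) and finiteness of the vertex sets,

$$
\sum_e\rho_e\Delta_\lambda(e)\ge cH\sum_u\iota_u\mathbf 1\{\lambda\notin\mathcal V_u\}. \tag{19}
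$$

Choose $\lambda_u\in\mathcal V_u$, or any $\lambda_u\in\mathcal V$ if $\mathcal V_u$ is empty. For every $\lambda\in\mathcal V$,

$$
M_u^\lambda-cH\iota_u\mathbf 1\{\lambda\notin\mathcal V_u\}
\le M_u^{\lambda_u}+\sum_{\lambda'\in\mathcal V_u}|M_u^{\lambda'}-M_u^{\lambda_u}|+\frac{|M_u|^2}{cH}. \tag{20}
$$

Indeed, if $\iota_u=0$ then $M_u=0$. If $\lambda\in\mathcal V_u$, the middle term suffices. Otherwise use $2|M_u|-cH\le|M_u|^2/(cH)$.

The right side of (20) does not depend on $\lambda$, and its first term has mean zero. Combining (11) with (16)–(20) gives

$$
\mathbb E[T+\Phi(x)-\tau]\le C\Big(\frac nH+\sqrt H+\sqrt{\frac{\chi n}{H}}\Big). \tag{21}
$$

It remains to collect $x$. A batch has size $H+O(1)$, and a block has expected length $H+O(1)$. Thus

$$
\mathbb E(\tau-T)=\mathbb E\,\mathbf 1^\top\rho+O(n/H)=O(H),
$$

and (21) implies $\mathbb E\Phi(x)=O(H)$. By Lemma 9(b) and Jensen's inequality, completion takes expected time at most $\mathbb E\Phi(x)+O(\sqrt H)$.

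The total excess is therefore bounded by a constant times the right side of (21). This is $O(n^{1/3})$ when $\chi=1$ and $O(\sqrt n)$ when $\chi=H$. ∎

## C PROOFS FOR SECTION 5

### C.1 Upper bounds in Theorem 4

Let $\pi\in\Pi_n(\mathsf B)$ have table $Q$. By (7) and bounded increments, $\mathbb E_i|\ell_i(\hat a)^+|=O(n)$. Drawing the decision privately and applying Lemma 9(a) gives certificates of length $O(n)$. Proposition 2 then gives the upper bound in (a).

Under the drift test, run the simulator of Theorem 3 and adopt its simulated decision. Its real evidence dominates $S_{\tau_\pi}^{\mathsf B}$. By (7) and Lemma 9(a), raising that evidence to $\ell_i(\hat a)$ costs $O(1)$ more in expectation. This gives an $i$-certificate for every $i$. Proposition 2 combines them at cost $O(\log^2n)$, proving the upper bounds in (b) and (c).

### C.2 Lower bounds in Theorem 4

Fix $i$ and an extreme circulation $u$ at which the relevant test fails. Work under $\mathbb P_i$. Let $\pi_n$ explore until it enters the class of $u$ and then follow the policy of $u$. It stops after exactly $n$ steps in total and announces $\lfloor S_n\rfloor$. Its expected edge counts are $nu+O(1)$.

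Couple a reproduction, of finite expected length $\mathbb E\tau$, to $\pi_n$ as in Lemma 10. By (8),

$$
\mathbb ES_\tau^{\mathsf A}\ge n\mathbf D^{\mathsf B}u-C\mathbf 1. \tag{22}
$$

If the drift test fails at $u$, some $\lambda\in\mathcal V$ has $\lambda^\top\mathbf D^{\mathsf B}u>1$. Equations (4) and (22) give $\mathbb E\tau\ge n\lambda^\top\mathbf D^{\mathsf B}u-C$. This proves (a).

Now suppose the drift test holds, but (3) and (6) are jointly infeasible at $u$. Then $\mathcal V_u\ne\emptyset$. Assume for a contradiction that, along a subsequence, there are reproductions with $\mathbb E\tau\le n+o(\sqrt n)$.

In either run, let $D_t^\lambda$ be the accumulated slack. The centered score

$$
M_t^\lambda:=\sum_{s\le t}G_s^\lambda+D_t^\lambda=\lambda^\top S_t-t+D_t^\lambda+O(1) \tag{23}
$$

is a martingale with bounded increments in that run's own filtration. For $\lambda\in\mathcal V_u$, the target has $\mathbb ED_n^{\mathsf B,\lambda}=O(1)$. Optional stopping gives

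$$
\mathbb E\lambda^\top(S_\tau^{\mathsf A}-S_n^{\mathsf B})+\mathbb ED_\tau^{\mathsf A,\lambda}=\mathbb E\tau-n+O(1)\le o(\sqrt n).
$$

By (8), the negative part of $\lambda^\top(S_\tau^{\mathsf A}-S_n^{\mathsf B})$ has bounded mean. Slack is nonnegative. Hence both $\mathbb E|\lambda^\top(S_\tau^{\mathsf A}-S_n^{\mathsf B})|$ and $\mathbb ED_\tau^{\mathsf A,\lambda}$ are $o(\sqrt n)$. Substitution in (23) yields

$$
\mathbb E\big|M_\tau^{\mathsf A,\lambda}-M_n^{\mathsf B,\lambda}+\tau-n\big|=o(\sqrt n)\qquad(\lambda\in\mathcal V_u). \tag{24}
$$

Both martingale terms have second moment $O(n)$, so $\mathbb E|\tau-n|=O(\sqrt n)$.

Fix $\lambda,\lambda'\in\mathcal V_u$ and put $U=M^\lambda-M^{\lambda'}$. Extend the run on $\mathsf A$ arbitrarily beyond $\tau$. The martingale isometry gives

$$
\mathbb E(U_\tau^{\mathsf A}-U_n^{\mathsf A})^2\le C\,\mathbb E|\tau-n|=O(\sqrt n).
$$

Subtracting two instances of (24) therefore gives $\|U_n^{\mathsf A}-U_n^{\mathsf B}\|_1=o(\sqrt n)$. Both variables have $L^4$ norm $O(\sqrt n)$. The interpolation inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$ shows that their difference is $o(\sqrt n)$ in $L^2$. Consequently,

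$$
\mathbb E(U_\tau^{\mathsf A})^2-\mathbb E(U_n^{\mathsf B})^2=o(n). \tag{25}
$$

Let $w^{(n)}$ be the expected edge counts of the reproduction divided by $n$. By the isometry, (25) says that $\nu_{w^{(n)}}(\lambda,\lambda')\to\nu_u(\lambda,\lambda')$. Moreover,

$$
\mathbf 1^\top w^{(n)}\to1,\qquad \partial w^{(n)}=O(1/n),\qquad \mathbf D^{\mathsf A}w^{(n)}\ge\mathbf D^{\mathsf B}u-\frac Cn\mathbf 1.
$$

Any limit point is a circulation satisfying (3) and (6), a contradiction. Hence $\liminf_n\mathrm{Def}_n/\sqrt n>0$. ∎

### C.3 Proof of Proposition 5

We make two changes to Appendix B, now with $H=\lceil\sqrt n\rceil\ge2$.

First, a block takes exactly $\lfloor Hw_e^u\rfloor$ samples from each experiment of the menu. Lemma 11 holds as before. Slacks are nonnegative, batch counts are rounded up, and block counts are rounded down. Hence now $\mathbb E\Xi^{u,\lambda}\le0$.

Second, let $f(t)=C_0\sqrt{t\log t}$ for a large constant $C_0$. Skip a settlement of type $u$ whenever $\iota_uH<f((K_u+1)H)$, where $\iota_u$ counts all settlements of that type skipped so far. Then

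$$
\iota_uH\le f(\tau+H)+H,\qquad \iota_uH\ge f(K_uH)\ \text{ if }K_u\ge1.
$$

The function $f$ is concave on $[1,\infty)$, and (15) is unchanged. Thus the quantities in Lemma 12 are $O(\sqrt{n\log n})$, and $\mathbb E|\zeta|=O((n\log n)^{1/4})$.

Equations (17)–(19) remain valid. In (20), the last term can be replaced by

$$
\sup_{l\ge1}\big(2|M_{u,l}|-cf(lH)\big)^+,
$$

where $M_{u,l}$ is the centered sum over the first $l$ pairs. This vector is a difference of two sums, each of $O(lH)$ independent bounded centered terms. For large $C_0$, Hoeffding's inequality and summation over $l$ bound the expectation of the supremum by a constant.

The right side of (21) becomes $C\big((n\log n)^{1/4}+\sqrt{n/H}\big)$. Also $\mathbb E\Phi(x)=O(\sqrt{n\log n})$, so completion adds $O((n\log n)^{1/4})$. Conclude as in Appendix C.1. ∎

## D PROOF OF THE ORDER SEPARATION

We prove Theorem 7(b).

### D.1 The systems and the target

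Use the Bernoulli model with $r=2k+2$. Experiment $e_1$ reads every stream except stream $2$. Experiment $e_2$ reads every stream except stream $1$. Experiment $e_0$ is blank.

The menu $\mathsf B$ offers all three. The graph $\mathsf A$ has two states, with a loop $e_1$ at the first, a loop $e_2$ at the second, and an edge $e_0$ in each direction. Both frequency polytopes are the full simplex. All probabilities below are under hypothesis $0$.

For a large integer $m$, put

$$
K=m^k,\qquad H=m^2K^2,\qquad n=KH=m^{3k+2}.
$$

Define

$$
\Psi x=(x^{2j+1}-x^{2j+2})_{j=1}^k,\qquad
\mathcal T_a=\{y\in\mathbb R^k:\operatorname{dist}_\infty(y,\sqrt H\,\mathbb Z^k)\le aK\}.
$$

Indexed by nonblank steps, $\Psi S$ is a random walk with independent centered coordinates. Its future increments are independent of the past under every policy. If $Z$ is its increment over $H$ such steps, then for each fixed $a>0$ and all large $m$,

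$$
c_a/K\le\mathbb P(y+Z\in\mathcal T_a)\le C_a/K\qquad\text{for all }y\in\mathbb R^k. \tag{26}
$$

To verify this, divide one coordinate by $\sqrt H$. Its target becomes a union of intervals of length $2a/m$ with unit spacing. The $N(0,2\varsigma^2)$ probability of this union is $\Theta(1/m)$, uniformly over translations.

The nonuniform Berry–Esseen bound (Nagaev, 1965) states that, for a standardized sum of $H$ i.i.d. terms with finite third moment, the error in the distribution function at $x$ is at most $CH^{-1/2}(1+|x|)^{-3}$. Summed over the intervals, the error is $O(H^{-1/2})=o(1/m)$. Independence of the $k$ coordinates gives (26).

The target procedure alternates $e_1$ and $e_2$. It *wins at $l$*, and stops, if $lH$ is the first of $H,2H,\dots,KH$ at which $\Psi S\in\mathcal T_1$. If it never wins, it stops at $n$. It announces whether it won, its stopping time, and the integer part of its evidence. By (26), its winning probability is at least $1-(1-c_1/K)^K\ge c_0>0$.

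### D.2 A reproduction must switch often

Suppose that, along a subsequence, $\mathsf A$ reproduces the target with at most $o(K)$ extra expected samples. Let $T$ and $J$ count its nonblank and blank steps. Couple the runs by Lemma 10, and write $S^{\mathsf A},S^{\mathsf B}$ for their terminal evidence.

Each nonblank step adds $(r-1)d$ to the expected sum of the evidence coordinates. The extra expected length is therefore

$$
\mathbb EJ+\frac{\mathbb E\,\mathbf 1^\top(S^{\mathsf A}-S^{\mathsf B})}{(r-1)d}.
$$

Together with (8), this implies

$$
\mathbb EJ+\mathbb E|S^{\mathsf A}-S^{\mathsf B}|=o(K). \tag{27}
$$

Index the run on $\mathsf A$ by nonblank steps, and extend it after $T$ by repeating its current loop. In either run, let $U_t$ be the number of uses of $e_1$ minus the number of uses of $e_2$. Put $s=\sqrt n\log n$, so that $K=o(s)$ and $s=o(H)$. With probability $1-o(1)$, all of the following hold.

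1. In both runs, up to time $2n$, $|S_t^3-dt|\le s$ and $|S_t^1-S_t^2-dU_t|\le s$.
2. In the run on $\mathsf A$, $S_t^3\ge3dn/2$ for every $t\ge2n$.
3. In that run, $|\Psi S_t-\Psi S_{t'}|_\infty\le K$ whenever $t,t'\le2n$ and $|t-t'|\le3s/d$.
4. $|S^{\mathsf A}-S^{\mathsf B}|_\infty\le K$.

The first three follow from Azuma's inequality and union bounds. The third uses $K^2/s=m^{k/2-1}/\log n$, which grows polynomially because $k\ge3$. The fourth follows from (27).

Suppose these events hold and the target wins at $l$. Then $S^{\mathsf A,3}\le dn+s+K$, so $T<2n$ by item 2. Items 1 and 4 give

$$
|T-lH|\le3s/d,\qquad |U_T|\le3s/d.
$$

Since $U$ changes by one per step, these bounds and items 3 and 4 show that the run on $\mathsf A$ satisfies

$$
|U_{(l-1)H}|\le2H,\qquad \Psi S_{lH}\in\mathcal T_4. \tag{28}
$$

The first event in (28) is known at step $(l-1)H$. Conditional on the history at that step, the second has probability at most $C/K$ by (26).

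The extended path of $U$ consists of at most $J+1$ segments of slope $\pm1$. Each segment contains at most five multiples of $H$ at which $|U|\le2H$. Summing over $l$ gives

$$
c_0-o(1)\le\frac CK\,\mathbb E\sum_{l=1}^K\mathbf 1\{|U_{(l-1)H}|\le2H\}\le\frac{5C(\mathbb EJ+1)}{K}=o(1),
$$

a contradiction. Hence $\mathrm{Def}_{m^{3k+2}}(\mathsf A\mid\mathsf B)\ge cm^k$ for all large $m$. Monotonicity in $n$ completes the proof. ∎

## E RELATED WORK, SCOPE AND LIMITATIONS

**Second-order identification.** Keener (1984) and Lalley & Lorden (1986) analyze the controlled random walk behind Chernoff's problem. Anonymous (2026) introduce critical circulations and the slack accounting that (4) and (17) extend.

Peng & Cheng (2026) use certificates for fixed evidence vectors and find excess orders between the bounded and square-root scales. Their comparison of menus assumes containment of joint moments, with a cube-root rate at degree two and bounded cost at degree four. Our condition involves only contrasts of tight multipliers and is necessary as well as sufficient. It also covers dynamic access and arbitrary decision tables.

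**Comparison of experiments.** For fixed sample sizes, large-sample Blackwell dominance is governed by Rényi divergences (Mu et al., 2021; Farooq et al., 2024). Li & Liu (2026) treat expected sample sizes and also exhibit a square-root coefficient that is sensitive to dependence. Propositions 1 and 2 play the roles of their decision-theoretic equivalence and exact reproduction results in our setting.

Variance matching is known to remove second-order losses in conversions of i.i.d. resources (Kumagai & Hayashi, 2017; Korzekwa et al., 2019). Condition (6) is a controlled, exact counterpart of that phenomenon.

**Borrowed techniques.** Repeatedly simulating a residual law is the Bernoulli-factory idea of Keane & O'Brien (1994). Joulani et al. (2013) feed an adaptive algorithm from queues. Barles & Jakobsen (2005) prove a cube-root upper bound for small switching costs in controlled diffusions. A grid of small targets also slows the walk on spheres in Binder & Braverman (2012).

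**What is not proved.** We do not identify the coefficient of $\sqrt n$ in Theorem 4(b) or classify the orders within case (c). The exponent $1/3$ is sharp as a supremum over finite systems, and we do not know whether one fixed pair attains it. The tests may involve exponentially many extreme circulations. Finally, the simulator is given the procedure it must reproduce, and the guarantees concern expected rather than maximal sample sizes.
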